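# CERTIFIED STOPPING BEYOND ACCURACY: A DICHOTOMY FOR ADDITIVE SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified model selection buys labels on a fixed pool until the unread labels cannot change the winner. For accuracy with shared item weights, pairwise bounds are known to decide both when to stop and which candidates remain in contention. Many evaluations, however, use other scores. We determine how far this guarantee extends and what replaces it elsewhere. Every finite score table falls into one of two classes. If it is a directed metric loss, up to terms depending only on the prediction or only on the label, pairwise bounds give exact elimination and the earliest safe stop under any promised winning margin. Otherwise, these bounds can err by $\Omega(N)$ on $N$ items. Elimination, and stopping under a positive promised margin, are then NP-hard to approximate within $c\sqrt M$ for $M$ candidates. A linear program attains this order. For arbitrary additive scores its error is $O(\min\{\eta M,\sqrt{\eta LM}\})$, where $L$ is the per-item range and $\eta$ measures the departure from a metric. We prove matching lower bounds. The known certificate is a special case with $\eta=0$ and no promised margin.

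## 1 INTRODUCTION

Once the predictions of $M$ models on $N$ items are cached, the remaining cost of choosing among them is annotation. Two decisions govern this cost: whether labeling can stop, and which candidates still deserve queries.

Anonymous (2026) settle both decisions for accuracy with shared, preset item weights. Let $d_{ab}$ be the observed lead of $a$ over $b$, and let $r_{ab}$ be the weight of their unread disagreements. Their Theorem 3 certifies $a$ exactly when $d_{ab}>r_{ab}$ for every rival $b$. Their Corollaries 4 and 6 derive the possible winners and the earliest safe stop from the same numbers. Their Proposition 5 gives an instance with candidate-specific weights on which pairwise elimination fails.

These results leave the boundary of the method open. Evaluations also use ordinal errors, class-dependent costs, probabilistic forecasts and abstentions. A single counterexample does not say which of these scores admit exact tests, or how well the others can be handled. In addition, the online study of Anonymous (2026) assumes a unique winner, but the certificate does not exploit that assumption.

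We study all additive scores and allow a promise that the winner leads by at least $\gamma\ge0$. Taking $\gamma=0$ promises nothing. For integer scores, $\gamma=1$ is the unique-winner assumption. Stopping at $\gamma=0$ extends to additive scores by the existing argument. The difficulty lies in elimination and in stopping at $\gamma>0$, because both ask whether one completion can serve a candidate against all rivals together.

Our contributions are:

- We give a polynomial-time stopping and elimination test for every additive score and every $\gamma$. Its error is independent of the numbers of items and labels, and it vanishes for metric scores (Theorem 3).
- We classify all finite score tables. Pairwise bounds are exact precisely for metric tables. For every other table, the best polynomial-time error is $\Theta(\sqrt M)$ unless P = NP (Theorem 7).
- We show that the error bound also has the optimal dependence on the departure from a metric, already for accuracy with candidate-specific weights (Theorem 8).

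## 2 RELATED WORK

**Completion certificates.** The closest work is Anonymous (2026), whose shared-label setting and favorable-completion argument we build on. Kuboyama (2026) gives an exact stopping test for binary labels with candidate-specific weights. Nguyen et al. (2018) race models using risk bounds from partial data. Sui & Tang (2026) certify top-$k$ sets when candidates share no queried values. Weng et al. (2026) treat two classifiers under macro-F1, which is not additive. We classify additive scores for many candidates that share labels.

**Possible winners.** Betzler & Dorn (2010) and Baumeister & Rothe (2012) classify pure scoring rules by the complexity of finding possible winners from partial rankings. Our unknowns are labels, and our classification also determines the approximation error. Eliminating a candidate by a mixture of rivals is the classical test of dominance by a mixed strategy (Pearce, 1984).

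**Rounding and discrepancy.** The linear term of our upper bound is a Shapley–Folkman estimate (Aubin & Ekeland, 1976). For $\eta$ comparable to $L$, the square-root term has the order known from Spencer (1985) and multicolor discrepancy (Doerr & Srivastav, 2003). Our proof combines partial coloring (Lovett & Meka, 2015), scaling before rounding (Raghavan & Thompson, 1987) and load-dependent errors (Bansal & Nagarajan, 2016). Its reversible mass transfer also appears in Reis & Rothvoss (2020) and Dupré la Tour (2026). Our lower bounds adapt the Hadamard amplification of Charikar et al. (2011). The additional work is to embed it in an arbitrary nonmetric table and to track the dependence on $\eta$.

## 3 PROBLEM SETTING AND CERTIFICATES FOR ADDITIVE SCORES

This section reduces stopping and elimination to one quantity, a candidate's best margin, and then bounds it. Section 4 determines when the bounds are exact.

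### 3.1 Score Tables and Winning Margins

There are $M\ge2$ candidates and $N$ items. Item $i$ has a finite label set $\mathcal Y_i$ and a known *score table* $u_i$. Candidate $a$ has prediction $p_{ia}$ and total score

$$S_a(y)=\sum_i u_i(p_{ia},y_i).$$

A prediction may be a class, a probability, a set of classes, or a class together with a weight. A *history* reveals the labels on a set $\mathcal O$. A *completion* $z$ labels the remaining set $\mathcal U$ and gives scores $S_a(z)$. Its *winning margin* is the highest score minus the second highest, which is zero for a tie.

**Definition 1** ($\gamma$-certificate). For $\gamma\ge0$, candidate $a$ is *$\gamma$-certified* if it is the unique winner under every completion with winning margin at least $\gamma$.

A policy that is promised margin $\gamma$ can safely output $a$ exactly when $a$ is $\gamma$-certified. The case $\gamma=0$ is the robust strict winner of Anonymous (2026). Define the *best margin*

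$$\mu_a=\max_z\min_{b\ne a}\big(S_a(z)-S_b(z)\big).$$

Candidate $a$ is a *possible winner* if $\mu_a\ge0$. A completion violates Definition 1 exactly when some $b\neq a$ leads all others by at least $\gamma$. Hence

$$a\text{ is }\gamma\text{-certified}\iff\mu_b<\gamma\ \text{ for all }b\ne a.\tag{1}$$

### 3.2 Margin Bounds and Safe Decisions

Write $e_{iab}(y)=u_i(p_{ia},y)-u_i(p_{ib},y)$, and set

$$d_{ab}=\sum_{i\in\mathcal O}e_{iab}(y_i),\qquad r_{ab}=\sum_{i\in\mathcal U}\max_y e_{iab}(y),\qquad \pi_a=\min_{b\ne a}(d_{ab}+r_{ab}).$$

We call $\pi_a$ the *pairwise bound*. For shared-weight accuracy, $r_{ab}=r_{ba}$ is the unread disagreement weight. A *fractional completion* $x$ assigns a distribution $(x_{iy})_y$ to each $i\in\mathcal U$. The *mixture bound* is the value of the linear program

$$\nu_a=\max_x\min_{b\ne a}\Big(d_{ab}+\sum_{i\in\mathcal U}\sum_yx_{iy}e_{iab}(y)\Big).$$

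**Lemma 2** (Two upper bounds). *We have $\mu_a\le\nu_a\le\pi_a$. Moreover, with $\lambda$ ranging over distributions on the rivals of $a$,*

$$\nu_a=\min_\lambda\Big(\sum_b\lambda_bd_{ab}+\sum_{i\in\mathcal U}\max_y\sum_b\lambda_be_{iab}(y)\Big).$$

A mixture of rivals is therefore a short, checkable witness that $a$ is eliminated. To bound the error of this test, define the *shortfall* $\delta_{iab}(y)=\max_{y'}e_{iab}(y')-e_{iab}(y)\ge0$. The *range* and the *defect* of the pool are

$$L=\max_{i,a,b,y}\delta_{iab}(y),\qquad\eta=\max_{i,a}\ \min_y\ \max_b\ \delta_{iab}(y).$$

On each item, every candidate thus has one label that comes within $\eta$ of its best lead against every rival.

**Theorem 3** (Certificate for additive scores). *Let $E=\min\{\eta M,\ 430\sqrt{\eta LM}\}$. At every history and for every candidate $a$,*

$$\mu_a\le\nu_a\le\mu_a+E.\tag{2}$$

*In addition:*

1. *Candidate $a$ is $\gamma$-certified if $\nu_b<\gamma$ for all $b\ne a$, and only if $\nu_b<\gamma+E$ for all $b\ne a$.*
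2. *If $\eta=0$, then $\mu_a=\nu_a=\pi_a$. Pairwise bounds then decide elimination and $\gamma$-certification for every $\gamma$.*
3. *For any $\eta$, the following are equivalent: $a$ is $0$-certified; $d_{ab}>r_{ba}$ for all $b\ne a$; $\nu_b<0$ for all $b\ne a$.*

Shared-weight accuracy has $\eta=0$, so parts 2 and 3 contain the stopping and elimination results of Anonymous (2026). The proof rounds a fractional completion while gradually moving mass toward the nearly best labels (Appendix A).

Along a fixed query path, let $\tau_\gamma$ be the first time that some candidate is $\gamma$-certified. Let $\hat\tau_\gamma$ be the first time that at most one candidate has $\nu_b\ge\gamma$. A time that is never reached is infinite.

**Corollary 4** (Stopping along a path). *On every path, $\tau_\gamma\le\hat\tau_\gamma\le\tau_{\max\{\gamma-E,0\}}$. In particular, $\hat\tau_\gamma$ is the earliest safe stop when $\eta=0$ or $\gamma=0$.*

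Using the promise never delays stopping, and it can help even for plain accuracy.

**Proposition 5** (Value of a unique winner). *For every $N\ge2$, some binary unit-weight accuracy pool has $\tau_0=N$ on every query path and $\hat\tau_1=1$ on some path.*

## 4 WHICH SCORES ADMIT EXACT CERTIFICATES

We first identify the tables with zero defect. We then show that the error in Theorem 3 has the optimal order for all other tables.

### 4.1 Metric Scores

Consider one table $u$ with predictions $\mathcal P$ and labels $\mathcal Y$. An *anchor* of $p\in\mathcal P$ is a label that maximizes $u(p,\cdot)-u(q,\cdot)$ for all $q\in\mathcal P$ simultaneously. Call $u$ *metric* if

$$u(p,y)=\alpha(p)+\beta(y)-\rho(\phi(p),y)\tag{3}$$

for real functions $\alpha,\beta$, a map $\phi:\mathcal P\to\mathcal Y$, and a function $\rho\ge0$ with $\rho(y,y)=0$ and $\rho(x,z)\le\rho(x,y)+\rho(y,z)$. Symmetry of $\rho$ is not required.

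**Lemma 6** (Anchors and metrics). *A finite table is metric if and only if every prediction has an anchor.*

Pools with metric tables therefore have $\eta=0$, even when the table varies by item. For losses $\rho_i(p,y)$ as above, the bounds use $r_{ab}=\sum_{i\in\mathcal U}\rho_i(p_{ib},p_{ia})$. This covers absolute error, distance in a class hierarchy and edit distance. It also covers accuracy with weights $w_i(y)\ge0$ that depend on the unread label, through $\rho_i(p,y)=w_i(y)\mathbb I[p\ne y]$. The assumption that weights are known before labeling can thus be relaxed to knowing them as functions of the label.

By (3), a metric table has at most $|\mathcal Y|$ rows that are distinct up to additive constants. The following tables are consequently nonmetric:

- accuracy with a fixed reward for abstaining;
- the binary Brier score with three distinct forecasts;
- top-two accuracy on at least four classes;
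- accuracy in which a prediction may carry either of two weights.

Squared error on $\{0,1,2\}$ is also nonmetric. Prediction $1$ needs label $2$ against prediction $0$, and label $0$ against prediction $2$.

### 4.2 Dichotomy and Matching Lower Bounds

We say that a class of pools *has gap* $G=G(M)$ if three statements hold.

- **(H1)** It is NP-hard to distinguish histories with $\mu_a\ge0$ from histories with $\mu_a\le-G$.
- **(H2)** For every fixed rational $\gamma>0$, it is NP-hard to distinguish histories with a $\gamma$-certified candidate from histories with no $(\gamma+G)$-certified candidate. This holds even when some completion has winning margin at least $\gamma+G$.
- **(H3)** For infinitely many $M$, some history has $\nu_a-\mu_a\ge G$.

By (H2), no polynomial-time rule that is safe at margin $\gamma+G$ always stops by time $\tau_\gamma$, unless P = NP. Statement (H3) needs no complexity assumption.

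**Theorem 7** (Dichotomy). *Fix a finite rational table $u$ and use it on every item.*

1. *If $u$ is metric, then $\mu_a=\pi_a$ at every history. Exact elimination and earliest stopping take $O(M^2)$ operations per label after initialization, for every $\gamma$.*
2. *Otherwise, there are arbitrarily large pools with $|\mathcal P|$ candidates and histories with $\pi_a=0$ and $\mu_a=-\Omega(N)$. Moreover, the pools scored by $u$ have gap $c_u\sqrt M$ for a constant $c_u>0$. In particular, recognizing possible winners is NP-complete, and $\gamma$-certification is coNP-complete for every fixed rational $\gamma>0$.*

Together with Theorem 3, this leaves two possibilities unless P = NP. The best polynomial-time error for $\mu_a$ is zero for metric tables and $\Theta(\sqrt M)$ for all others.

The constant $c_u$ hides how exactness is lost near a metric table. To expose this, let $u_\theta(w,y)=w\,\mathbb I[y=0]$ for $y\in\{0,1\}$ and $w\in\{0,1,1+\theta\}$, where $0<\theta\le1$. This is accuracy with identical class predictions and candidate-specific weights. Its pools have $\eta\le\theta$ and $L\le1+\theta$, with equality when all three weights occur on one item.

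**Theorem 8** (Optimal dependence on the defect). *There is an absolute constant $c>0$ with the following property. Let $\theta=\theta(M)\in(0,1]$ be rational and computable in time polynomial in $M$, with $1/\theta$ polynomially bounded. Then the pools scored by $u_\theta$ have gap $c\min\{\theta M,\sqrt{\theta M}\}$.*

Both regimes of $E$ are therefore optimal up to an absolute constant. Appendix B proves Lemma 6, and Appendix C proves the two theorems.

## 5 CONCLUSION

Pairwise elimination is exact for accuracy because zero–one loss satisfies the triangle inequality. Among finite additive tables, only the metric ones share this exactness. For the others, comparison with mixtures of rivals gives safe stopping and elimination, with an error that no polynomial-time test improves by more than a constant factor unless P = NP.

**Limitations.** The results concern additive scores, finite label sets and correct observed labels. They determine when to stop on a given path and do not choose that path. The lower bounds are worst-case. The constant 430 is not optimized, so the term $\eta M$ is the smaller one for pools of ordinary size. We report no experiments.

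## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOFS OF THE STOPPING RESULTS

This appendix proves the results of Section 3, beginning with the rounding step.

### A.1 Rounding a Fractional Completion

We use the following result.

**Lemma 9** (Lovett & Meka, 2015). *Let $v_1,\dots,v_m\in\mathbb R^k$ and $c\ge0$ satisfy $m\exp(-c^2/16)\le k/16$. Then some $\chi\in[-1,1]^k$ has at least $k/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\chi,v_b\rangle|\le c\|v_b\|_2$ for every $b$.*

This is Theorem 4 of their arXiv version, started at the origin. That theorem places the coordinates arbitrarily close to $\pm1$, and compactness gives the form above.

**Lemma 10** (One-sided rounding). *Let $0\le\eta\le L$. Suppose each item $i$ has vectors $\delta_i(y)\in[0,L]^m$ and a base label $y_i^*$ with $\delta_i(y_i^*)\in[0,\eta]^m$. Define loads $\ell_b(x)=\sum_{i,y}x_{iy}\delta_{ib}(y)$. For every fractional completion $x$, some completion $z$ satisfies*

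$$\ell_b(z)\le\ell_b(x)+\min\{\eta m,\ 430\sqrt{\eta Lm}\}\quad\text{for all }b.$$

*Proof.* If $\eta=0$, use the base labels. Assume $\eta>0$.

*Reducing the support.* Replace $x$ by a vertex of the polytope of fractional completions with the same loads. This polytope has $|\mathcal U|+m$ equality constraints, so the vertex has at most that many positive coordinates. If $f$ items are fractional, they carry between $2f$ and $f+m$ positive coordinates. Thus $f\le m$, and they carry at most $2m$. Moving a fractional item to its base label raises each load by at most $\eta$. This proves the bound $\eta m$.

Call $(i,y)$ *live* if $y\ne y_i^*$ and $0<x_{iy}<1$. Every fractional item has a live label. Suppose there are $n\in[1,2m]$ live labels, and put

$$c=4\sqrt{\ln(48m/n)},\qquad\sigma=c\sqrt{L/(8\eta n)}.$$

We describe a round that leaves at most $11n/12$ live labels and raises each load by at most $c\sqrt{2\eta Ln}$. If $\sigma\ge1$, move all fractional items to their base labels. This costs at most $\eta n\le\sigma\eta n\le c\sqrt{2\eta Ln}$. Otherwise let $V_b=\sum_{(i,y)\text{ live}}x_{iy}\delta_{ib}(y)$ and take two steps.

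*Shrinking.* Multiply each live mass by $1-\sigma$ and give the freed mass to the item's base label. The live set is unchanged. Load $b$ increases by at most $-\sigma V_b+\sigma\eta n$.

*Balancing.* In each item with at least two live labels, form disjoint pairs of live labels, omitting at most one. In each item with exactly one live label, pair it with the base label. There are $k$ pairs, where $n/3\le k\le n$. Write pair $j$ as $(y_j,y_j')$ in item $i_j$, where $y_j$ has the smaller current mass $s_j$.

For $\chi\in[-1,1]^k$, transfer the signed mass $\chi_js_j$ from $y_j$ to $y_j'$. All masses stay nonnegative. Load $b$ changes by $\langle\chi,v_b\rangle$, where $v_{bj}=s_j(\delta_{i_jb}(y_j')-\delta_{i_jb}(y_j))$. Since $s_j$ is at most either mass of its pair,

$$\|v_b\|_2^2\le L\sum_js_j\big(\delta_{i_jb}(y_j)+\delta_{i_jb}(y_j')\big)\le L(V_b+\eta n).$$

We have $m\exp(-c^2/16)=n/48\le k/16$, so Lemma 9 supplies $\chi$. After negating $\chi$ if necessary, at least $k/4\ge n/12$ coordinates equal $1$. Each such coordinate empties $y_j$. Either $y_j$ was live, or it is the base label and its live partner now has mass one. No label becomes live, so at most $11n/12$ remain.

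By the arithmetic–geometric mean inequality, the two steps raise load $b$ by at most

$$-\sigma V_b+\sigma\eta n+c\sqrt{L(V_b+\eta n)}\le2\sigma\eta n+\frac{c^2L}{4\sigma}=c\sqrt{2\eta Ln}.$$

*Summing the rounds.* Repeat until no label is live. Round $t=0,1,\dots$ starts with $n\le2m\xi^{2t}$, where $\xi=\sqrt{11/12}$. The function $n\ln(48m/n)$ increases on $(0,2m]$. The total increase is therefore at most

$$8\sqrt{\eta Lm}\sum_{t\ge0}\xi^t\sqrt{\ln24+t\ln\tfrac{12}{11}}\le\frac{8\sqrt{\eta Lm}}{1-\xi}\sqrt{\ln24+\frac{\xi}{1-\xi}\ln\tfrac{12}{11}}<430\sqrt{\eta Lm}.$$

The first inequality is Jensen's. For the second, $1/(1-\xi)<23.5$ and the remaining square root is below $2.27$. □

### A.2 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Every completion is a fractional completion, so $\mu_a\le\nu_a$. Bounding each item by its maximum gives $\nu_a\le\pi_a$. For the last formula, write the minimum over rivals as a minimum over $\lambda$ and apply the minimax theorem. The inner maximum then separates over items. □

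*Proof of Theorem 3.* Fix $a$ and apply Lemma 10 with $m=M-1$ and $\delta_i(y)=(\delta_{iab}(y))_{b\ne a}$. The definition of $\eta$ supplies the base labels. The lead of $a$ over $b$ under $x$ is $d_{ab}+r_{ab}-\ell_b(x)$. Rounding an optimal $x$ loses at most $E$ against every rival, which proves (2). Part 1 follows from (1).

If $\eta=0$, the base labels give zero loads. Hence $\mu_a\ge\pi_a$, which proves part 2.

For part 3, minimizing item by item shows that the least value of $S_a-S_b$ is $d_{ab}-r_{ba}$. The first two conditions are thus equivalent. They imply $\nu_b\le\pi_b\le d_{ba}+r_{ba}<0$ for all $b\ne a$. Part 1 gives the converse. □

### A.3 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Part 1 of Theorem 3 gives $\tau_\gamma\le\hat\tau_\gamma$. If $\gamma\ge E$ and $a$ is $(\gamma-E)$-certified, the same part gives $\nu_b<\gamma$ for all $b\ne a$. If $a$ is $0$-certified, part 3 gives $\nu_b<0\le\gamma$ for all $b\ne a$. □

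*Proof of Proposition 5.* Take $M=N$, $p_{ia}=\mathbb I[i=a]$ and $y=(1,0,\dots,0)$. Candidate 1 wins and disagrees with rival $b$ on items $1$ and $b$. The condition $d_{1b}>r_{b1}$ needs both labels, so $\tau_0=N$. Before any query, every candidate has $\nu_a=\pi_a=2$. After item 1 is read, each $b\ne1$ has $\nu_b\le d_{b1}+r_{b1}=0<1$. □

## B STRUCTURE OF METRIC SCORES

*Proof of Lemma 6.* Suppose (3) holds. The triangle inequality gives

$$u(p,y)-u(q,y)\le\alpha(p)-\alpha(q)+\rho(\phi(q),\phi(p)),$$

with equality at $y=\phi(p)$. Thus $\phi(p)$ is an anchor. This also gives the formula for $r_{ab}$ in Section 4.1.

Conversely, let $\phi(p)$ be an anchor of each $p$. Fix $q_0\in\mathcal P$, set $\beta(y)=u(q_0,y)$ and $\tilde u(p,y)=u(p,y)-\beta(y)$, and define

$$\rho(x,y)=\max_{q\in\mathcal P}\big(\tilde u(q,x)-\tilde u(q,y)\big).$$

This is the usual directed distance induced by a family of functions. It vanishes on the diagonal, and the term $q=q_0$ makes it nonnegative. It satisfies the triangle inequality because a maximum of sums is at most the sum of the maxima. The anchor property says that $q=p$ attains the maximum when $x=\phi(p)$. Hence $\rho(\phi(p),y)=\tilde u(p,\phi(p))-\tilde u(p,y)$, which is (3) with $\alpha(p)=\tilde u(p,\phi(p))$. □

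## C PROOFS OF THE DICHOTOMY AND LOWER BOUNDS

Part 1 of Theorem 7 follows from Lemma 6 and Theorem 3, since a new label changes each $d_{ab}$ and $r_{ab}$ by one term. The rest of this appendix proves part 2 and Theorem 8.

Fix a prediction $p$ with no anchor, and define $g(y)\in\mathbb R^{\mathcal P}$ by $g_q(y)=u(q,y)-u(p,y)$. No label minimizes all coordinates of $g$.

A *correction item* $(b,q,y)$ is an observed item with label $y$ on which $b$ predicts $p$ and all other candidates predict $q$. It adds $-g_q(y)$ to the lead of $b$ over each other candidate. Differences among the other candidates do not change.

### C.1 Linear Error of the Pairwise Bound

Take $n$ unobserved items. Candidate $a$ predicts $p$ on all of them, and for each $q\ne p$ a rival $b_q$ predicts $q$. Let $y_q$ minimize $g_q$, and add $n$ correction items $(b_q,q,y_q)$ for each rival. Then $N=n|\mathcal P|$ and

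$$S_{b_q}(z)-S_a(z)=\sum_{i\in\mathcal U}\big(g_q(z_i)-g_q(y_q)\big).$$

Each difference has minimum zero, so $\pi_a=0$. Since $p$ has no anchor, $\zeta=\min_y\sum_{q\neq p}(g_q(y)-g_q(y_q))$ is positive. The differences always sum to at least $n\zeta$. Thus $\mu_a\le-n\zeta/|\mathcal P|$.

### C.2 Two Labels That Encode a Bit

A reduction must prevent other labels from imitating fractional truth values. The next lemma does this for every nonmetric table.

**Lemma 11.** *There are labels $y^0,y^1$ with $g(y^0)\ne g(y^1)$ and a strictly positive probability vector $\omega$ on $\mathcal P$ with the following property. For any labels $z_1,\dots,z_k$, the vector*

$$R=\sum_{j=1}^kg(z_j)-(k-1)g(y^0)-g(y^1)$$

*satisfies $\langle\omega,R\rangle\ge0$. If $R=0$, then $g(z_j)=g(y^1)$ for exactly one $j$.*

*Proof.* Suppose $\langle\omega,\cdot\rangle$ has a unique minimizer in the finite set $g(\mathcal Y)$ for every strictly positive $\omega$. That minimizer is locally constant in $\omega$, and hence constant on the connected open simplex. Letting $\omega$ tend to each vertex shows that it minimizes every coordinate, a contradiction.

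Choose $\omega$ whose set $F$ of minimizing vectors has at least two elements. Let $g(y^0)$ and $g(y^1)$ be the smallest and second smallest elements of $F$ in lexicographic order. Both are minimizers, so $\langle\omega,R\rangle\ge0$.

If $R=0$, equality forces every $g(z_j)$ into $F$. Each difference $g(z_j)-g(y^0)$ is then either zero or lexicographically at least $g(y^1)-g(y^0)$, which is lexicographically positive. The differences sum to $g(y^1)-g(y^0)$, and lexicographic order respects addition. Exactly one difference is therefore nonzero, and it equals this sum. □

### C.3 Constraints and Tests

Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige (1998, Proposition 2.1.2) shows that, for some $\varepsilon_0>0$, it is NP-hard under a many-one reduction to distinguish satisfiable formulas from *far* formulas. In a far formula, every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. Taking disjoint copies preserves both cases, so we may assume that the formula is large.

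We apply a standard reduction to exact-one constraints (cf. Schaefer, 1978). A constraint is a set of bits, and it is satisfied when exactly one of them is true. For each variable introduce bits $v,\bar v$ and the constraint $\{v,\bar v\}$. For each clause $l_1\vee l_2\vee l_3$ introduce four auxiliary bits and the constraints

$$\{\bar l_1,o_1,o_2\},\qquad\{o_2,l_2,o_3\},\qquad\{o_3,o_4,\bar l_3\}.$$

For consistent literal values, these three constraints can be satisfied together exactly when the clause is true.

A formula with $n_0$ variables has $5n_0/3$ clauses and yields $K=6n_0$ constraints. If it is satisfiable, so are the constraints. Conversely, read an assignment from the bits $v$. A clause is true whenever its own three constraints and those of its three variables hold. Each violated constraint thus accounts for at most five false clauses. For a far formula, every setting of the bits therefore violates at least $\varepsilon K$ constraints, where $\varepsilon=\varepsilon_0/18$.

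Each bit occurs in at most six constraints, so each constraint meets at most 15 others. Greedy coloring divides the constraints into 16 *classes*, each consisting of disjoint constraints. Fix a power of two $s\le K$ and cut each class into as few *blocks* of at most $s$ constraints as possible. The number of blocks is

$$J\le K/s+16\le17K/s.$$

Index the constraints of a block by distinct columns of the $s\times s$ Sylvester–Hadamard matrix. Each row splits the block into two sets according to its signs. The *tests* are all these sets together with the 16 classes. There are at most $2sJ+16\le50K$ tests.

**Lemma 12.** *Let $(h_C)_{C\in B}$ be real numbers indexed by a block $B$. If $\sum_{C\in T}h_C\le\Delta$ for every test $T$ formed from $B$, then*

$$\Big(\sum_{C\in B}h_C^2\Big)^{1/2}\le2\Delta-\sum_{C\in B}h_C.$$

*Proof.* Pad $h$ with zeros to length $s$. By orthogonality, its squared inner products with the rows have average $\|h\|_2^2$. Some row or its negative therefore has inner product at least $\|h\|_2$ with $h$. If $T$ is the test given by its positive entries, this inner product equals $2\sum_{C\in T}h_C-\sum_{C\in B}h_C$. □

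### C.4 The Pool

The construction depends on $p$, two labels $y^0,y^1$ and the block size $s$. Create one unobserved item for each bit. Candidate $a$ predicts $p$ on all these items.

For each test $T$ and each $q\in\mathcal P$, create a rival $b=(T,q)$. It predicts $q$ on the bits of the constraints in $T$, and $p$ on the other bits. For each $C\in T$, add $|C|-1$ correction items $(b,q,y^0)$ and one correction item $(b,q,y^1)$. The pool has polynomial size. Since the constraints in a test are disjoint,

$$S_{(T,q)}(z)-S_a(z)=\sum_{C\in T}R_{C,q},\qquad R_C=\sum_{i\in C}g(z_i)-(|C|-1)g(y^0)-g(y^1).\tag{4}$$

Let $\Delta=\Delta(z)$ be the largest of these differences, so that $\mu_a=-\min_z\Delta(z)$. We have $\Delta\ge0$ because $g_p=0$.

If the formula is satisfiable, take a setting that satisfies all constraints and label true bits $y^1$ and false bits $y^0$. Every $R_C$ vanishes, so $\mu_a\ge0$. We next show that a far formula gives $\mu_a\le-\Gamma$ for a suitable $\Gamma$.

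**An arbitrary nonmetric table.** Take $y^0,y^1,\omega$ from Lemma 11. Let $s$ be the largest power of two not exceeding $K$, so $J\le18$. Given $z$, call bit $i$ true when $g(z_i)=g(y^1)$. By Lemma 11, each violated constraint has $R_C\ne0$. It then has $\|R_C\|_2\ge1/D$, where $D$ is a common denominator of the table.

Some block $B$ contains at least $\varepsilon K/18$ violated constraints. Apply Lemma 12 to each coordinate $q$ and average with weights $\omega_q$:

$$\sum_q\omega_q\Big(\sum_{C\in B}R_{C,q}^2\Big)^{1/2}\le2\Delta-\sum_{C\in B}\langle\omega,R_C\rangle\le2\Delta.$$

The left side is at least $\omega_{\min}\big(\sum_{C\in B}\|R_C\|_2^2\big)^{1/2}\ge(\omega_{\min}/D)\sqrt{\varepsilon K/18}$. We may therefore take

$$\Gamma=c_u'\sqrt K\tag{5}$$

for a rational constant $c_u'>0$.

**The table $u_\theta$.** Take $p=1$, $y^0=0$ and $y^1=1$. Put $h_C=\sum_{i\in C}z_i-1$, an integer that is nonzero exactly when $C$ is violated. Then $R_{C,q}=(1-q)h_C$. The rivals with $q=0$ and $q=1+\theta$ give, for every test $T$,

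$$\sum_{C\in T}h_C\le\Delta,\qquad-\sum_{C\in T}h_C\le\Delta/\theta.$$

Suppose block $B$ contains $n_B\le s$ violated constraints. Lemma 12 gives

$$n_B/\sqrt s\le\sqrt{n_B}\le2\Delta-\sum_{C\in B}h_C.$$

Sum over the blocks and apply the bound $\Delta/\theta$ to each of the 16 classes. This yields

$$\frac{\varepsilon K}{\sqrt s}\le\Delta\Big(\frac{34K}{s}+\frac{16}{\theta}\Big).$$

If $\theta K\ge1$, choose $s$ with $\theta K/2<s\le\theta K$. Then $1/\theta\le K/s$, so $\Delta\ge\varepsilon\sqrt s/50$. If $\theta K<1$, choose $s=1$. Then $K<1/\theta$, so $\Delta\ge\varepsilon\theta K/50$. In both cases we may take

$$\Gamma=\frac{\varepsilon}{71}\min\{\theta K,\sqrt{\theta K}\}.\tag{6}$$

### C.5 Deriving the Three Gap Statements

**(H1).** Appendix C.4 proves this with gap $\Gamma$.

**(H3).** Put mass $1/2$ on $y^1$ for each literal bit and mass $1/4$ on $y^1$ for each auxiliary bit. Put the remaining mass on $y^0$. Every constraint has total mass one on $y^1$, so every $R_C$ has mean zero. By (4), $\nu_a\ge0$ for every formula. Far formulas exist because Feige's reduction produces one from any unsatisfiable input. Their disjoint copies give arbitrarily large pools with $\nu_a-\mu_a\ge\Gamma$.

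**(H2).** Choose $q$ and labels $y^+,y^-$ with $\kappa=g_q(y^+)-g_q(y^-)>0$. For $u_\theta$, take $q=1+\theta$, so that $\kappa=\theta$. By (5) or (6), $\Gamma/\kappa=\Omega(\sqrt K)$, so we may assume $\Gamma\ge2\kappa$. Modify the pool in three steps.

1. Add an observed item with label $y^+$ on which $a$ predicts $q$ and all others predict $p$. Together with a correction item $(a,q,y^-)$, it raises every lead of $a$ by $\kappa$. Repeat until the total increase $W$ lies in $[\gamma+\Gamma/2,\gamma+\Gamma)$.
2. Duplicate each rival $(T,q')$. Every such rival now has best margin at most zero.
3. Add a candidate $a^\circ$ that copies $a$ on all existing items. Add $2n$ unobserved *switch items* on which $a^\circ$ predicts $q$ and all others predict $p$. Add $n$ correction items $(a^\circ,q,y^+)$ and $n$ correction items $(a^\circ,q,y^-)$.

Labeling all switch items $y^\pm$ gives $S_{a^\circ}-S_a=\pm n\kappa$. Step 3 does not affect differences among the other candidates. Choose $n$ so that $n\kappa$ exceeds $\gamma+\Gamma$ by at least the largest possible absolute difference between $a$ and a rival $(T,q')$. The pool still has polynomial size, and $\mu_{a^\circ}\ge\gamma+\Gamma$. In particular, some completion has at least this winning margin.

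For a far formula, $\mu_a\le W-\Gamma<\gamma$. The duplicated rivals also have best margins below $\gamma$, so $a^\circ$ is $\gamma$-certified by (1). For a satisfiable formula, use the satisfying completion and label the switch items $y^-$. This gives $\mu_a\ge\gamma+\Gamma/2$. Both $a$ and $a^\circ$ reach that margin, so no candidate is $(\gamma+\Gamma/2)$-certified.

**Completing the proofs.** Each construction has at most $102|\mathcal P|K$ candidates. Pad it with copies of rivals so that $M=102|\mathcal P|K$, which changes none of the conclusions. Since $M$ depends only on $K$, the value $\theta(M)$ can be computed before the pool is built. All three statements hold with any gap at most $\Gamma/2$. Equation (5) now gives the gap in Theorem 7, and (6) gives Theorem 8.

Finally, a completion is a polynomial-size witness both for being a possible winner and for failing to be $\gamma$-certified. Together with (H1) and (H2), this proves the two completeness claims. □
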